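# The Tracking Limit of Single-Bit Diffusion Over Distributed Networks: An Error Floor That Persists Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how well $N$ nodes can track an $M$-dimensional parameter when each node broadcasts one bit per iteration. The regressors are white Gaussian, and the parameter follows a Gaussian random walk with increment covariance $\sigma_q^2\mathbf I$. We prove that every strategy on every topology has a long-run mean-square deviation of order at least $\sigma_q^2M^2/\sqrt N$, even with exact measurements and unlimited memory. For exact measurements and $N\le M$, this is of order $\sqrt N$ times the error of full diffusion on a fully connected network. The proof rests on a tight communication bound for random linear systems, with at most one bit per equation, in which nodes may return to their data over any number of rounds. We also construct a strategy for fully connected networks. Together, these results give the optimal time-averaged error on such networks, up to absolute constants, for all $M$, $N$ and Gaussian noise levels.

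**Index Terms—** Single-bit diffusion, tracking, lower bound, interactive communication, optimal transport.

## I. Introduction

Cooperation allows a network of adaptive filters to follow a parameter that moves too quickly for any one filter. In full diffusion, the price is the transmission of a parameter vector by every node at every iteration. Sayin and Kozat [1] study strategies that send only a scalar or a single bit, obtained from a random projection. They analyze the transient, steady-state and tracking behavior, and report performance close to that of full diffusion. We ask how much of the cooperation gain *any* single-bit strategy can retain.

Later work shows that differential compression approaches uncompressed performance for small step sizes [2], [3], and bounds the tracking error of a compressed LMS algorithm under general excitation conditions [4]. These results concern particular algorithms. Converse results for tracking are known for isolated encoders observing through additive Gaussian channels [5], and for a single encoder [6]. For a fixed parameter, the methods of [7], [8] allow arbitrary interaction. When applied to regression, however, they give bounds that vanish with the noise variance.

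That limitation matters for long filters. A node then collects far fewer than $M$ measurements before they become outdated, and its difficulty is to convey the directions it has measured. Lower bounds that need no noise are known for worst-case linear systems [9], for nearly square systems split between two parties [10], and for one memory-limited learner reading fresh samples [11]. In a diffusion network, many nodes speak repeatedly about the same samples. A node's regressors are no longer Gaussian given its earlier messages, and exact measurements have no finite Fisher information. We are not aware of a tight bound in this setting.

Our contributions are as follows.

1. Suppose that each node holds $n\le M/2$ exact Gaussian equations and sends $k\le n$ bits. We prove that halving the prior error requires $Nnk=\Omega(M^2)$, however many rounds are used.
2. We deduce a tracking error floor of order $\sigma_q^2M^2/\sqrt N$ on every topology.
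3. We give a strategy for fully connected networks that is order-optimal at every Gaussian noise level.

Section II states the model and the main theorem. Section III introduces a static model of the network, which Section IV analyzes for exact measurements. Sections V and VI prove the lower and upper tracking bounds. Section VII compares them with existing strategies, and Section VIII concludes.

**Notation:** Bold letters denote vectors and matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The standard Gaussian measure on $\mathbb R^M$ is $\gamma$. For laws with densities $p,q$, we write $h^2=\int(\sqrt p-\sqrt q)^2$. This is at most the relative entropy $\mathrm{KL}$ and at most $\int|p-q|$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\operatorname{sign}(0)=1$.

## II. Distributed Network

At iteration $t$, node $i\in\{1,\dots,N\}$ observes $\mathbf u_{i,t}$ and

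$$d_{i,t}=\mathbf u_{i,t}^T\mathbf w^o_t+v_{i,t},\qquad \mathbf w^o_{t+1}=\mathbf w^o_t+\mathbf q_t .$$

The variables $\mathbf u_{i,t}\sim\mathcal N(\mathbf 0,\mathbf I_M)$, $v_{i,t}\sim\mathcal N(0,\sigma_v^2)$ and $\mathbf q_t\sim\mathcal N(\mathbf 0,\sigma_q^2\mathbf I_M)$ are all independent. We take $\sigma_v\ge0$, $\sigma_q>0$ and a fixed $\mathbf w^o_0$. This is the tracking model of [1] with identical nodes and isotropic Gaussian drift.

In a *single-bit strategy*, each node broadcasts one bit to its neighbors after each measurement. After receiving their bits, it forms an estimate $\mathbf w_{i,t+1}$ of $\mathbf w^o_{t+1}$. Bits and estimates may depend on everything the node has seen, on the model parameters, and on private and shared random seeds. The class contains the single-bit strategies of [1], with fixed or adaptive confidence parameters.

Define

$$T=\frac{\sigma_v}{\sigma_q},\qquad 
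\tau=1+\frac{M}{\sqrt N}+\Big(\frac{T^2M}{N}\Big)^{1/3}+\frac{T}{\sqrt N}. \tag{1}$$

**Theorem 1:** *There are absolute constants $c,C>0$ such that the following statements hold for all $M,N,\sigma_v,\sigma_q$.*

*(a) For every topology, single-bit strategy, node $i$ and time $t\ge\tau$,*
$$E\|\mathbf w^o_t-\mathbf w_{i,t}\|^2\ge cM\sigma_q^2\tau .$$

*(b) On the fully connected network, the strategy of Section VI satisfies, at every node,*
$$\limsup_{K\to\infty}\frac1K\sum_{t<K}E\|\mathbf w^o_t-\mathbf w_{i,t}\|^2\le CM\sigma_q^2\tau .$$

Thus, the best estimate is about as accurate as an exact copy of the parameter that is $\tau$ iterations old. The lower bounds for the two terms containing $T$ follow from established methods. The term $M/\sqrt N$ requires the argument of the next two sections.

## III. Global Model

Let $\boldsymbol\theta\sim\gamma$. Node $i$ holds $(\mathbf U_i,\ \mathbf U_i\boldsymbol\theta+\sigma\mathbf v_i)$, where $\mathbf U_i\in\mathbb R^{n\times M}$ and $\mathbf v_i\in\mathbb R^n$ have independent standard Gaussian entries. The nodes write bits on a public blackboard, in an order that may depend on its contents. Each node writes $k\ge1$ bits in total. The estimate $\hat{\boldsymbol\theta}$ is a function of the transcript $\pi$. For lower bounds, we may condition on the shared seeds.

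**Theorem 2:** *There is an absolute constant $c_0>0$ with the following property. If $k\le n\le M/2$ and $Nnk\le c_0M^2$, then every protocol has $E\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2\ge M/2$, for every $\sigma\ge0$.*

We first record three standard facts.

*Factorization.* Given the inputs, the probability of $\pi$ is $\prod_if_i^\pi$. Here $f_i^\pi\in[0,1]$ is the product of the conditional probabilities of the bits of node $i$, and it depends only on that node's input. We usually omit the superscript. Give the nodes independent inputs with arbitrary laws, and let the nodes in a set $B$ write fair coins. Since this still defines a protocol,

$$\sum_\pi 2^{-k|B|}\prod_{j\notin B}E[f_j^\pi]=1. \tag{2}$$

*Scores.* Suppose the inputs are independent given a parameter $\mathbf z\sim\gamma$, and each $H_i(\mathbf z)=E[f_i\mid\mathbf z]$ is positive and smooth with bounded gradient. Put $\mathbf s_i=\nabla\ln H_i(\mathbf z)$ and $\mathbf s=\sum_i\mathbf s_i$. Then

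$$E\|\mathbf s\|^2=\sum_iE\|\mathbf s_i\|^2,\qquad E[\mathbf z\mid\pi]=E[\mathbf s\mid\pi]. \tag{3}$$

For the first identity, differentiate $\sum_\pi\prod_jH_j(\mathbf z_j)=1$ in two different arguments, which shows that the cross terms vanish. The second is Gaussian integration by parts.

*Change of measure.* We have $E_\mu X\le \mathrm{KL}(\mu\|\nu)+\ln E_\nu e^X$. Taking $X$ linear shows that a probability density $p$ with respect to $\gamma$ satisfies

$$\Big\|\int\boldsymbol\xi\,p\,d\gamma\Big\|^2\le2\int p\ln p\,d\gamma\le2\ln\sup p. \tag{4}$$

These facts suffice for noisy data, by the method of Barnes, Han and Özgür [8].

**Lemma 1:** *If $Nnk\le\sigma^2M/4$, then every protocol has $E\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2\ge M/2$.*

*Proof:* See Appendix A. $\square$

Next, we remove the dependence on $\sigma$.

## IV. Exact Measurements with Gaussian Regressors

This section proves Theorem 2. We compare the protocol with a reference experiment in which each node measures its own slightly perturbed parameter. The discrepancy between the experiments and the Fisher information of the reference experiment turn out to bound each other. When

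$$\beta=Nnk/M^2$$

is small, this forces both to be small.

We may take $\sigma=0$, since nodes can add noise themselves. The scale of $\boldsymbol\theta$ is then immaterial, so we write

$$\boldsymbol\theta=\mathbf z+\boldsymbol\xi/\sqrt M,\qquad \mathbf z,\boldsymbol\xi\sim\gamma\ \text{ independent}.$$

Let $\mathsf P^\circ$ be the law of $(\mathbf z,\boldsymbol\theta,\pi)$ under the given protocol. Fix a small $\varepsilon\in(0,1/e)$ and put $L=\ln(N/\varepsilon)$. Modify the protocol so that each node, independently with probability $\varepsilon/N$, writes only fair coins. The modified law $\mathsf P$ and its factors satisfy

$$h^2(\mathsf P^\circ,\mathsf P)\le2\varepsilon,\qquad 2^{-k}e^{-L}\le f_i\le1. \tag{5}$$

Below, $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

### A. A conservation law for one node

For each transcript, define

$$g_i(\boldsymbol\theta)=E_{\mathbf U}f_i(\mathbf U,\mathbf U\boldsymbol\theta),\qquad H_i(\mathbf z)=\int g_i(\mathbf z+\boldsymbol\xi/\sqrt M)\,d\gamma(\boldsymbol\xi).$$

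The input of a node does not change when $\boldsymbol\theta$ moves along the kernel of $\mathbf U$. Averaging this invariance gives a differential equation for $g_i$. The divergence of a matrix field is taken row by row, in the sense of distributions.

**Lemma 2:** *There is a symmetric, trace-free matrix field $\mathbf R_i(\boldsymbol\theta)$, depending on $\pi$, such that*

$$\operatorname{div}\big(g_i(\mathbf I-\mathbf R_i)\big)=\mathbf 0,\qquad 
\|\mathbf R_i\|^2\le\frac{256\,\ell(n+\ell)}{M^2},\quad \ell=\ln\frac1{g_i(\boldsymbol\theta)}. \tag{6}$$

*Proof:* See Appendix B. $\square$

Such an equation controls entropy without any bound on derivatives. The proof of the next lemma combines Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality [12] with Serre's use of transport maps for positive divergence-free tensors [13].

**Lemma 3:** *Let $p$ be a probability density with respect to $\gamma$, bounded above and away from zero. Let $\mathbf R$ be a measurable, symmetric, trace-free field with $\|\mathbf R\|\le1/2$ and $\operatorname{div}(p(\mathbf I-\mathbf R))=\mathbf 0$. Then*

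$$\int p\ln p\,d\gamma\le\int\Big(\|\mathbf R\|^2+\tfrac12\|\mathbf R\boldsymbol\xi\|^2\Big)p\,d\gamma .$$

*Proof:* See Appendix C. $\square$

Since $k\le n$, (6) implies, for any $y\ge0$,

$$\ell\le k+y\quad\Longrightarrow\quad\|\mathbf R_i\|^2\le512\,\frac\beta N\Big(1+\frac yk\Big)^2. \tag{7}$$

By (5), we can always take $y=L$. The ratio $(1+L)^2/N$ is bounded in $N$, so $\|\mathbf R_i\|^2\le C_\varepsilon\beta$ everywhere. We assume that $\beta$ is small enough for this to be at most $1/4$.

### B. Hybrid experiments

For $B\subseteq\{1,\dots,N\}$, let $\mathsf P_B$ keep the law of $(\mathbf z,\boldsymbol\theta)$ and give $\pi$ the conditional probability

$$\prod_{i\in B}g_i(\boldsymbol\theta)\prod_{j\notin B}H_j(\mathbf z).$$

This is a probability law by (2). The full set gives $\mathsf P$. The reference experiment is $\mathsf Q=\mathsf P_\emptyset$. Write $\mathsf Q_i=\mathsf P_{\{i\}}$ and

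$$D_i=\mathrm{KL}(\mathsf Q_i\|\mathsf Q),\qquad D=\sum_iD_i .$$

These quantities are finite by (5). The following inequality is due to Jayram [14] and was used for distributed estimation in [7].

**Lemma 4:** $h^2(\mathsf P,\mathsf Q)\le4\sum_ih^2(\mathsf Q_i,\mathsf Q)\le4D$.

*Proof:* For completeness, see Appendix D. $\square$

The pair $(\mathbf z,\pi)$ has the same law under $\mathsf Q_i$ as under $\mathsf Q$. Under $\mathsf Q_i$, the conditional density of $\boldsymbol\xi$ given this pair, with respect to $\gamma$, is

$$p_i(\boldsymbol\xi)=g_i(\mathbf z+\boldsymbol\xi/\sqrt M)/H_i(\mathbf z).$$

Hence $D_i=E_{\mathsf Q}\int p_i\ln p_i\,d\gamma$. The score of node $i$ is $\mathbf s_i=\sqrt M\int\boldsymbol\xi\,p_i\,d\gamma$. Put

$$W=\frac1M\Big(\|\mathbf s\|^2+\sum_j\|\mathbf s_j\|^2\Big).$$

By (4) and (5), $E_{\mathsf Q}\|\mathbf s_i\|^2\le2MD_i$ and $\|\mathbf s_i\|^2\le2M(k+L)$. With (3), we obtain

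$$E_{\mathsf Q}\|\mathbf s\|^2\le2MD,\qquad E_{\mathsf Q}W\le4D,\qquad W\le8N^2kL. \tag{8}$$

### C. Bounding the discrepancy by itself

Apply Lemma 3 to $p_i$, with the field $\mathbf R_i(\mathbf z+\boldsymbol\xi/\sqrt M)$. Averaging over $(\mathbf z,\pi)$ gives

$$D_i\le E_{\mathsf Q_i}\Big[\|\mathbf R_i\|^2+\tfrac12\|\mathbf R_i\boldsymbol\xi\|^2\Big]. \tag{9}$$

To estimate the last term, we condition on $(\boldsymbol\theta,\pi)$ instead. The matrix $\mathbf R_i$ is then constant. Since $\mathbf z=\boldsymbol\theta-\boldsymbol\xi/\sqrt M$, the conditional Lebesgue density of $\boldsymbol\xi$ has logarithmic gradient

$$-\boldsymbol\xi-\mathbf b_i,\qquad \mathbf b_i=(-\mathbf z+\mathbf s-\mathbf s_i)/\sqrt M .$$

Integration by parts against $\mathbf R_i^2\boldsymbol\xi$ yields, under $\mathsf Q_i$,

$$E\|\mathbf R_i\boldsymbol\xi\|^2=E\|\mathbf R_i\|^2-E\big[(\mathbf R_i\boldsymbol\xi)^T\mathbf R_i\mathbf b_i\big].$$

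Therefore $E\|\mathbf R_i\boldsymbol\xi\|^2\le2E\|\mathbf R_i\|^2+E\|\mathbf R_i\mathbf b_i\|^2$. Since $\|\mathbf b_i\|^2\le3(\|\mathbf z\|^2/M+W)$, (9) becomes

$$D_i\le2E_{\mathsf Q_i}\Big[\|\mathbf R_i\|^2\big(1+\|\mathbf z\|^2/M+W\big)\Big]. \tag{10}$$

Using the pointwise bound on $\mathbf R_i$ here would lose logarithmic factors. To avoid this, define

$$x_i=\Big(\ln\frac{2^{-k}}{H_i(\mathbf z)}\Big)_+\in[0,L],\qquad \chi=\frac1{Nk^2}\sum_ix_i^2 .$$

In (7), we may take $y=x_i+(\ln(1/p_i))_+$. Under $p_i\,d\gamma$, the second summand exceeds $a>0$ with probability at most $e^{-a}$, so its second moment is at most $2$. Thus,

$$E_{\mathsf Q_i}\big[\|\mathbf R_i\|^2\mid\mathbf z,\pi\big]\le C\frac\beta N\Big(1+\frac{x_i^2}{k^2}\Big).$$

The other factor in (10) depends only on $(\mathbf z,\pi)$. Summing over the nodes gives

$$D\le C\beta\,E_{\mathsf Q}\Big[(1+\chi)\big(1+\|\mathbf z\|^2/M+W\big)\Big]. \tag{11}$$

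**Lemma 5:** *For every $\mathbf z$, we have $\mathsf Q(\chi>6\mid\mathbf z)\le e^{-N/L}$.*

*Proof:* See Appendix E. $\square$

By (8), the event $\{\chi\le6\}$ contributes at most $7(2+4D)$ to the expectation in (11). Since $\chi\le L^2/k^2$, the complementary event contributes at most $2+4D+(2L^2+8N^2L^3)e^{-N/L}$. The last summand is bounded in $N$ for fixed $\varepsilon$. Consequently $D\le C_\varepsilon\beta(1+D)$. For sufficiently small $\beta$, this gives

$$D\le C_\varepsilon\beta. \tag{12}$$

### D. Estimation error

The optimal estimate is $\hat{\boldsymbol\theta}=E_{\mathsf P^\circ}[\boldsymbol\theta\mid\pi]$. Let $\mathbf e(\pi)$ be its unit direction, or $\mathbf 0$ when that is undefined. Under $\mathsf Q$, the vector $\boldsymbol\xi$ is independent of $\pi$. Hence (3) and (8) give

$$E_{\mathsf Q}[\mathbf e^T\boldsymbol\theta]=E_{\mathsf Q}[\mathbf e^T\mathbf s]\le\sqrt{2MD}.$$

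By Cauchy–Schwarz, changing the law from $\mathsf Q$ to $\mathsf P^\circ$ changes the left side by at most $2h(\mathsf P^\circ,\mathsf Q)\sqrt{M+1}$. By (5) and Lemma 4, $h(\mathsf P^\circ,\mathsf Q)\le\sqrt{2\varepsilon}+2\sqrt D$. Therefore, under $\mathsf P^\circ$, we have $E\|\hat{\boldsymbol\theta}\|\le C\sqrt{M(\varepsilon+D)}$ and

$$E\|\hat{\boldsymbol\theta}\|^2\le\big(E\|\hat{\boldsymbol\theta}\|\big)^{1/2}\big(E\|\boldsymbol\theta\|^3\big)^{1/2}\le CM(\varepsilon+D)^{1/4}.$$

Choose $\varepsilon$ small, and then choose $c_0$ small using (12), so that the right side is at most $M/2$. The error $E\|\boldsymbol\theta\|^2-E\|\hat{\boldsymbol\theta}\|^2$ is then at least half of $E\|\boldsymbol\theta\|^2$. This proves Theorem 2. $\square$

## V. Tracking Performance

We now prove Theorem 1(a). The latest increment is independent of $\mathbf w_{i,t}$, so the error is always at least $M\sigma_q^2$.

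For an integer $1\le n\le t$, put $t_0=t-n$ and

$$\boldsymbol\theta=\frac{\mathbf w^o_t-\mathbf w^o_{t_0}}{\sigma_q\sqrt n},\qquad 
\mathbf w^o_{t_0+l}=\mathbf w^o_{t_0}+\frac{\sigma_ql}{\sqrt n}\boldsymbol\theta+\mathbf r_l,\quad 0\le l\le n.$$

The Gaussian bridge $(\mathbf r_l)$ is independent of $\boldsymbol\theta\sim\gamma$. Reveal to all nodes the bridge, $\mathbf w^o_{t_0}$, all seeds, and all data from before $t_0$. Also make every transmitted bit public. These changes can only reduce the optimal error.

Each measurement in the window reduces to $(\sigma_ql/\sqrt n)\mathbf u^T\boldsymbol\theta+v$ with $l<n$. A node can simulate it from a static measurement with $\sigma=T/\sqrt n$, by scaling and adding independent noise. Thus the window is an instance of Section III with $k=n$.

The estimate $\mathbf w_{i,t}$ may also use the data of node $i$. For $n\le M/4$, we therefore reveal these data too, together with $\mathbf U_i\boldsymbol\theta$. The component of $\boldsymbol\theta$ in $\ker\mathbf U_i$ remains standard Gaussian in dimension $M'=M-n\ge2n$. The components of the other regressors in this kernel are standard Gaussian, and their orthogonal components act as private randomness. We obtain the model of Section III in dimension $M'$.

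It follows that

$$E\|\mathbf w^o_t-\mathbf w_{i,t}\|^2\ge nM\sigma_q^2/4 \tag{13}$$

in each of three cases.

1. If $n\le M/4$ and $Nn^2\le c_0M^2/4$, apply Theorem 2.
2. If $n\le M/4$ and $Nn^3\le T^2M/8$, apply Lemma 1.
3. If $Nn^2\le T^2$, omit the last revelation and give the estimator all the static data. By Jensen's inequality, its error for $\boldsymbol\theta$ is at least
$$E\operatorname{Tr}\Big(\mathbf I+\sigma^{-2}\sum_j\mathbf U_j^T\mathbf U_j\Big)^{-1}\ge\frac{M}{1+Nn/\sigma^2}\ge\frac M2.$$

Let $\tau'$ be the largest of the last three terms of (1), and take $n=\lfloor c\tau'\rfloor$ with a small $c$. We always have $M/\sqrt N\le M$. The cube-root term equals $(T/\sqrt N)^{2/3}M^{1/3}$, so it is also at most $M$ whenever it is the largest. Hence one of the three cases applies if $n\ge1$. If $n=0$, the bound $M\sigma_q^2$ suffices. $\square$

**Remark 5.1:** In the first case we may reveal the noise and normalize the regressors. The floor $c\sigma_q^2M^2/\sqrt N$ therefore also holds for the node-dependent covariances $\sigma_{u,i}^2\mathbf I$ of [1], and for any noise independent of the regressors and the drift.

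## VI. A Strategy Attaining the Limit

All nodes hold the same constructed estimate $\mathbf a$, initially zero, and report it as their estimate. Set

$$n=\min\{\lfloor\tau\rfloor,\lceil M/2\rceil\},\qquad r^2=M\sigma_q^2\tau,\qquad \rho^2=r^2+\sigma_v^2,\qquad \eta=\frac{\mu\rho\sqrt{nM}}{\tau},$$

where $\mu\le1$ is a small absolute constant. The strategy runs in cycles of $2n$ iterations.

*Adaptation.* During the first $n$ iterations, node $i$ orthonormalizes its regressors by the Gram–Schmidt procedure, obtaining $\bar{\mathbf u}_{i,1},\dots,\bar{\mathbf u}_{i,n}$. It forms

$$\mathbf x_i=\sum_{l=1}^n\bar{\mathbf u}_{i,l}\operatorname{sign}(d_{i,l}-\mathbf u_{i,l}^T\mathbf a).$$

*Diffusion.* During the next $n$ iterations, it broadcasts the bits $\operatorname{sign}(\mathbf c_{i,l}^T\mathbf x_i)$. The vectors $\mathbf c_{i,l}\sim\gamma$ are independent and come from shared seeds.

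*Combination.* At the end of the cycle, every node performs

$$\mathbf a\leftarrow\mathbf a+\eta\mathbf g,\qquad \mathbf g=\frac1{Nn}\sum_{i,l}\mathbf c_{i,l}\operatorname{sign}(\mathbf c_{i,l}^T\mathbf x_i).$$

The messages are signs of random projections, as in [1]. The local step is related to affine projection sign algorithms [15]. Orthonormalization fixes $\|\mathbf x_i\|=\sqrt n$, so no scale has to be transmitted:

$$E[\mathbf c\operatorname{sign}(\mathbf c^T\mathbf x_i)\mid\mathbf x_i]=\sqrt{2/(\pi n)}\,\mathbf x_i .$$

*Proof of Theorem 1(b):* Let $\boldsymbol\Delta=\mathbf w^o-\mathbf a$ at the start of a cycle, and condition on the past. Write

$$X=\|\boldsymbol\Delta\|,\qquad m=\min\{X,\rho\},\qquad \alpha=n/\tau\le1 .$$

Let $\boldsymbol\omega_l$ be the drift accumulated after $l$ iterations of the cycle. For a random vector, write $\|\mathbf y\|_{L^4}=(E\|\mathbf y\|^4)^{1/4}$. Then $\|\boldsymbol\omega_l\|_{L^4}\le C\sqrt\alpha\,r$ for $l\le2n$.

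*Mean update.* Rotation invariance gives $E[\bar{\mathbf u}_{i,l}\mid\mathbf u_{i,l}]=\kappa_l\mathbf u_{i,l}/\|\mathbf u_{i,l}\|$. Here $\kappa_l$ is the mean length of the projection of a unit vector on a random subspace of dimension $M-l+1$. Thus $1\ge\kappa_l\ge(M-l+1)/M\ge1/2$. Given the drift, the mean $\bar{\mathbf g}$ of $\mathbf g$ satisfies

$$\eta\bar{\mathbf g}=\sqrt{\frac2\pi}\,\frac{\mu\rho\sqrt M}{\tau}\sum_{l=1}^n\kappa_l\boldsymbol\psi(\boldsymbol\Delta+\boldsymbol\omega_{l-1}),\qquad
\boldsymbol\psi(\boldsymbol\delta)=E\Big[\frac{\mathbf u}{\|\mathbf u\|}\operatorname{sign}(\mathbf u^T\boldsymbol\delta+v)\Big].$$

The vector $\boldsymbol\psi(\boldsymbol\delta)$ is parallel to $\boldsymbol\delta$. Also, $|E\operatorname{sign}(x+v)|\le\min\{1,|x|/\sigma_v\}$, with the minimum read as $1$ if $\sigma_v=0$. For a coordinate $u_1$ of $\mathbf u$, both $E[|u_1|/\|\mathbf u\|]$ and $E[u_1^2/\|\mathbf u\|]$ are at most $M^{-1/2}$. Using $\rho\le r+\sigma_v$, we get

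$$\rho\sqrt M\,\|\boldsymbol\psi(\boldsymbol\delta)\|\le\rho\min\{1,\|\boldsymbol\delta\|/\sigma_v\}\le r+\min\{\rho,\|\boldsymbol\delta\|\}.$$

Hence

$$\|\eta\bar{\mathbf g}\|_{L^4}\le C\mu\alpha(r+m). \tag{14}$$

Given $\mathbf u$, the variable $\mathbf u^T\boldsymbol\omega_l+v$ is centered Gaussian. Therefore, for $X>0$,

$$\boldsymbol\Delta^TE\boldsymbol\psi(\boldsymbol\Delta+\boldsymbol\omega_l)=E\left[\frac{|\mathbf u^T\boldsymbol\Delta|}{\|\mathbf u\|}\operatorname{erf}\left(\frac{|\mathbf u^T\boldsymbol\Delta|}{\sqrt{2(\sigma_v^2+l\sigma_q^2\|\mathbf u\|^2)}}\right)\right].$$

The event $\{|\mathbf u^T\boldsymbol\Delta|\ge X/2,\ \|\mathbf u\|^2\le4M\}$ has probability at least $1/3$. On it, $\sigma_v^2+l\sigma_q^2\|\mathbf u\|^2\le4\rho^2$ for $l\le n$. The displayed expectation is thus at least $cXm/(\rho\sqrt M)$, which gives

$$\boldsymbol\Delta^TE[\eta\mathbf g]\ge c_1\mu\alpha Xm \tag{15}$$

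for an absolute constant $c_1>0$.

*Fluctuation.* Independent centered vectors satisfy $\|\sum_j\mathbf y_j\|_{L^4}^2\le\sqrt3\sum_j\|\mathbf y_j\|_{L^4}^2$, as seen by expanding the fourth power. Conditionally on $\mathbf x_i$, this bounds the $L^4$ norm of the average of node $i$'s $n$ terms by $1+C\sqrt{M/n}$. The nodes are independent given the drift. A second application therefore gives $\|\mathbf g-\bar{\mathbf g}\|_{L^4}^2\le CM/(Nn)$. Since $1/n\le2/\tau+2/M$,

$$\frac{\eta^2\|\mathbf g-\bar{\mathbf g}\|_{L^4}^2}{\alpha r^2}\le C\Big(\frac{M^2}{N\tau^2}+\frac{M}{N\tau}+\frac{T^2M}{N\tau^3}+\frac{T^2}{N\tau^2}\Big)\le C. \tag{16}$$

The last step uses (1), which makes each fraction at most one.

*Steady state.* The next deviation is $\boldsymbol\Delta+\mathbf y$, where $\mathbf y=\boldsymbol\omega_{2n}-\eta\mathbf g$. By (14) and (16), $\|\mathbf y\|_{L^4}\le C(\sqrt\alpha\,r+\mu\alpha m)$. Taylor's formula gives

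$$\|\boldsymbol\Delta+\mathbf y\|^3\le X^3+3X\boldsymbol\Delta^T\mathbf y+3X\|\mathbf y\|^2+\|\mathbf y\|^3 .$$

Using (15) and $m\le X$, we obtain

$$E\|\boldsymbol\Delta+\mathbf y\|^3-X^3\le-(3c_1\mu-C\mu^2)\alpha X^2m+C\alpha(Xr^2+r^3).$$

Fix $\mu$ so that $3c_1\mu-C\mu^2>0$. Since $X^2m\ge rX^2-r^3$, the right side is at most $\alpha r(Cr^2-cX^2)$. Taking expectations and summing over cycles shows that the long-run average of $EX^2$ is at most $Cr^2$. Within a cycle, the drift adds at most $2r^2$ to the mean-square deviation. $\square$

**Remark 6.1:** The same construction shows that Theorem 2 is tight. For exact static data, use $\mathbf a=\mathbf 0$ and $k$ projections per node. The average $\mathbf g$ has conditional mean $b\,\boldsymbol\theta/\|\boldsymbol\theta\|$ with a known $b\ge c\sqrt{n/M}$, and total conditional variance at most $2M/(Nk)$. The estimate $\sqrt M\mathbf g/b$ therefore has error at most $2+CM^3/(Nnk)$.

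## VII. Comparison with Diffusion Strategies

For $N\le M^2$, Theorem 1 gives three regimes on the fully connected network.

| Noise-to-drift ratio | Order of the optimal single-bit error |
|---|---|
| $T\le MN^{-1/4}$ | $\sigma_q^2M^2N^{-1/2}$ |
| $MN^{-1/4}\le T\le M\sqrt N$ | $\sigma_v^{2/3}\sigma_q^{4/3}M^{4/3}N^{-1/3}$ |
| $T\ge M\sqrt N$ | $\sigma_v\sigma_qMN^{-1/2}$ |

The third case of (13) also applies to centralized estimators. Hence one bit loses only a constant factor in the last regime, which supports the conclusion of [1] for slow drift.

*Full diffusion.* On the fully connected network, adapt-then-combine diffusion with uniform weights and step size $\lambda$ has mean-square deviation $J_t$ satisfying

$$J_{t+1}=\Big(1-2\lambda+\lambda^2\frac{N+M+1}{N}\Big)J_t+\frac{\lambda^2M\sigma_v^2}{N}+M\sigma_q^2 .$$

With $1/\lambda=1+(M+1)/N+T/\sqrt N$, its limit is at most $2M\sigma_q^2/\lambda$. For $\sigma_v=0$ and $N\le M$, this is at most $6\sigma_q^2M^2/N$. Every single-bit strategy is then worse by a factor of at least $c\sqrt N$.

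*Scalar diffusion.* Consider the adapt-then-combine scalar strategy of [1], with standard Gaussian projections and any fixed convex combination weights. Let the construction steps lie in $[0,1]$. Let the LMS steps be at most $2/(M+2)$, the mean-square stability limit of an isolated filter.

Conditionally on the drift, all mean deviations are affine in the past increments, with scalar coefficients. A new increment enters with coefficient one. Adaptation multiplies a coefficient by at least $M/(M+2)$, while construction and combination take convex combinations. Jensen's inequality gives

$$\liminf_{t\to\infty}E\|\mathbf w^o_t-\mathbf w_{i,t}\|^2\ge M\sigma_q^2\sum_{l\ge0}\Big(\frac M{M+2}\Big)^{2l}\ge\frac{\sigma_q^2M^2}{4}.$$

In the first regime of the table, the strategy of Section VI improves on this by a factor of order $\sqrt N$, while sending a bit in place of a real number. This comparison is limited to the stated step sizes and fixed weights.

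## VIII. Conclusion

For white Gaussian regressors and isotropic Gaussian drift, the best single-bit tracking error over all topologies has order $M\sigma_q^2\tau$, with $\tau$ given by (1). With exact measurements and $N\le M$, cooperation through single bits reduces the error by a factor of order $\sqrt N$, whereas full diffusion gains a factor of order $N$. Neither memory nor repeated interaction closes this gap. We have not determined the sharp constants, the optimum on a prescribed sparse topology, or whether Theorem 2 extends to $k\gg n$.

## Appendix A: Proof for Lemma 1

Here $\sigma>0$, so each factor $E[f_i\mid\boldsymbol\theta]$ is smooth and is either positive everywhere or identically zero. Discard transcripts with a zero factor. Differentiating the noise density gives

$$\mathbf s_i=\sigma^{-1}E[\mathbf U_i^T\mathbf v_i\mid\boldsymbol\theta,\pi].$$

Given $(\boldsymbol\theta,\mathbf v_i)$, the vector $\mathbf U_i^T\mathbf v_i$ has law $\mathcal N(\mathbf 0,\|\mathbf v_i\|^2\mathbf I)$. Conditioning further on $\pi$ multiplies this law by a density of at most $1/G$, where $G=E[f_i^\pi\mid\boldsymbol\theta,\mathbf v_i]$. By (4) and Jensen's inequality,

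$$E\|\mathbf s_i\|^2\le2\sigma^{-2}E\big[\|\mathbf v_i\|^2\ln(1/G)\big].$$

By (2), $E[1/G\mid\boldsymbol\theta,\mathbf v_i]\le2^k$, so $E\|\mathbf s_i\|^2\le2nk/\sigma^2$. By (3), the minimum error is at least $M-E\|\mathbf s\|^2\ge M-2Nnk/\sigma^2\ge M/2$.

## Appendix B: Proof for Lemma 2

Let $\boldsymbol\Pi$ be the orthogonal projector on the row space of $\mathbf U$, and put $\boldsymbol\Pi_0=\boldsymbol\Pi-(n/M)\mathbf I$. For fixed $\mathbf U$, the function $\boldsymbol\theta\mapsto f_i(\mathbf U,\mathbf U\boldsymbol\theta)$ is constant along every row of $\mathbf I-\boldsymbol\Pi$. Therefore $E_{\mathbf U}[f_i(\mathbf I-\boldsymbol\Pi)]$ is divergence-free. It equals $(1-n/M)g_i(\mathbf I-\mathbf R_i)$, where

$$\mathbf R_i=\frac{E_{\mathbf U}[f_i\boldsymbol\Pi_0]}{(1-n/M)\,g_i}.$$

This field is symmetric and trace-free.

Rotation invariance gives $E[\mathbf U^T\mathbf U\mid\boldsymbol\Pi]=M\boldsymbol\Pi$. Let $\mathbf B$ be symmetric with $\|\mathbf B\|=1$, and let $0<\lambda\le1/4$. Jensen's inequality yields

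$$Ee^{\lambda M\operatorname{Tr}(\mathbf B\boldsymbol\Pi_0)}\le\Big(Ee^{\lambda(\mathbf u^T\mathbf B\mathbf u-\operatorname{Tr}\mathbf B)}\Big)^n\le e^{2n\lambda^2}.$$

For the last step, diagonalize $\mathbf B$ and use $e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$ for $|x|\le1/4$.

The law of $\mathbf U$ tilted by $f_i/g_i$ has relative entropy at most $\ell$. If $\mathbf R_i\ne\mathbf 0$, apply the change-of-measure inequality with $\mathbf B=\mathbf R_i/\|\mathbf R_i\|$ to obtain

$$(M-n)\|\mathbf R_i\|\le\ell/\lambda+2n\lambda .$$

With $\lambda=\min\{1/4,\sqrt{\ell/(2n)}\}$, the right side is at most $8\sqrt{\ell(n+\ell)}$. Since $M-n\ge M/2$, (6) follows.

## Appendix C: Proof for Lemma 3

Put $\mathbf A=\mathbf I-\mathbf R$. Mollifying $p$ and $p\mathbf A$ with the same kernel, and then renormalizing, preserves all the hypotheses. Both sides of the claimed inequality converge by dominated convergence as the kernel shrinks. We may thus assume that $p$ and $\mathbf A$ are smooth.

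Let $d\nu=p\,d\gamma$. By the theorems of Brenier and McCann [16], [17], there is a convex function $\varphi$ whose gradient maps $\nu$ to $\gamma$, and the change-of-variables formula holds almost everywhere:

$$\ln p=\tfrac12\|\boldsymbol\xi\|^2-\tfrac12\|\nabla\varphi\|^2+\ln\det\nabla^2\varphi. \tag{17}$$

Here $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian. The singular part is positive semidefinite.

Apply $\ln x\le x-1$ to the eigenvalues of $\mathbf A^{1/2}\nabla^2\varphi\,\mathbf A^{1/2}$. Since $\operatorname{Tr}\mathbf R=0$ and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, we get

$$\ln\det\nabla^2\varphi\le\operatorname{Tr}(\mathbf A\nabla^2\varphi)-M-\ln\det\mathbf A\le\operatorname{Tr}(\mathbf A\nabla^2\varphi)-M+\|\mathbf R\|^2. \tag{18}$$

Let $\zeta\ge0$ be a smooth cutoff with compact support. Using $\mathbf A\succeq\mathbf 0$ and $\operatorname{div}(p\mathbf A)=\mathbf 0$, integration by parts gives

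$$\int\zeta\operatorname{Tr}(\mathbf A\nabla^2\varphi)\,d\nu\le\int(\zeta\boldsymbol\xi-\nabla\zeta)^T\mathbf A\nabla\varphi\,d\nu .$$

Since $\nabla\varphi\in L^2(\nu)$, we may let $\zeta\uparrow1$ with $\nabla\zeta\to\mathbf 0$ uniformly. The same calculation for the function $\|\boldsymbol\xi\|^2/2$ is an equality, and gives $M=\int\boldsymbol\xi^T\mathbf A\boldsymbol\xi\,d\nu$.

Write $\mathbf y=\nabla\varphi-\boldsymbol\xi$. Combining these facts with (17) and (18),

$$\int\ln p\,d\nu\le\int\Big(-\tfrac12\|\mathbf y\|^2-\boldsymbol\xi^T\mathbf y+\boldsymbol\xi^T\mathbf A\mathbf y+\|\mathbf R\|^2\Big)d\nu .$$

The first three terms equal $-\tfrac12\|\mathbf y\|^2-(\mathbf R\boldsymbol\xi)^T\mathbf y$, which is at most $\tfrac12\|\mathbf R\boldsymbol\xi\|^2$.

## Appendix D: Proof for Lemma 4

Write $a(B)=h^2(\mathsf P_B,\mathsf Q)$. For disjoint $B,B'$, the product of the densities of $\mathsf P_B$ and $\mathsf P_{B'}$ equals the product of those of $\mathsf P_{B\cup B'}$ and $\mathsf Q$. Hence $h^2(\mathsf P_B,\mathsf P_{B'})=a(B\cup B')$. Since $h$ is a Hilbert-space distance, disjoint sets $B_1,\dots,B_m$ satisfy

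$$\sum_{j<l}a(B_j\cup B_l)\le m\sum_ja(B_j).$$

For even $m$, a random perfect matching contains each pair with probability $1/(m-1)$. We can therefore merge the sets in pairs while multiplying $\sum_ja(B_j)$ by at most $m/(m-1)$. Start with the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$.

## Appendix E: Proof for Lemma 5

Put $y_i=2^{-k}/H_i(\mathbf z)$. By (2), $E_{\mathsf Q}[\prod_{i\in B}y_i\mid\mathbf z]=1$ for every $B$. For $0<x\le L$,

$$e^{x^2/(2L)}\le1+\frac{x^2}{2L}e^{x/2}\le1+\frac{2e^x}{L}.$$

Thus $e^{x_i^2/(2L)}\le1+2y_i/L$, which also holds when $x_i=0$. Expanding the product gives

$$E_{\mathsf Q}\Big[\exp\Big(\frac1{2L}\sum_ix_i^2\Big)\,\Big|\,\mathbf z\Big]\le(1+2/L)^N\le e^{2N/L}.$$

The event $\chi>6$ implies $\sum_ix_i^2>6N$, so Markov's inequality completes the proof.
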